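# With contraction parameter 1 − 1/n, the Nelder-Mead simplex cannot collapse onto a nonoptimal best vertex of a C² strongly convex function

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether dimension-dependent parameters can protect the Nelder-Mead method from McKinnon's type of failure, in which the simplices shrink to a fixed best vertex that is not stationary. Keeping the reflection parameter equal to 1, we prove that this cannot happen in any dimension $n\ge2$ if the contraction parameter is at least $1-1/n$ and the objective is $C^2$ with positive definite Hessian. The same holds for the standard parameters when $n\le3$, and for those of Gao and Han when $n\le5$. If the level sets are also bounded, restarting with a simplex of fixed size and shape and with tolerances tending to zero converges to the minimizer, provided that each run reaches its tolerance. For polynomial objectives in this class, each run does. Finally, for every $n\ge 2$ we construct such a failure on a strictly convex quadratic, for one particular contraction parameter of size $1-(1+o(1))\sqrt{6/n}$. Hence $1-1/n$ cannot be replaced by a lower bound smaller than 1 that is independent of $n$.

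**Keywords** Nelder-Mead method · Adaptive parameter · Stagnation · Restart · Potential function

## 1 Introduction

The method of Nelder and Mead [10] seeks a minimizer of $f:\mathbb R^n\to\mathbb R$ by comparing function values at the vertices of a simplex. Throughout, $n\ge2$ and $N=n+1$. A simplex $\Delta$ is always nondegenerate, with diameter $D(\Delta)$ and volume $V(\Delta)$. Its vertices $x_1,\dots,x_N$ are numbered so that the values $f_i=f(x_i)$ satisfy

$$f_1\le f_2\le\dots\le f_N. \tag{1.1}$$

Ties may be broken in any way, and any vertex of least value is called a *best* vertex. Put

$$\bar x=\frac1n\sum_{i=1}^n x_i,\qquad d=\bar x-x_N,\qquad x(\tau)=\bar x+\tau d .$$

We always take the reflection parameter to be 1, so the reflection point is $x_r=x(1)$. The other parameters satisfy $\beta>1$, $0<\gamma<1$ and $0<\delta<1$. We use the formulation of Lagarias et al. [8].

**One iteration of the method**

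1. **Sort.** Arrange (1.1) and evaluate $f_r=f(x_r)$.
2. **Reflection.** If $f_1\le f_r<f_n$, replace $x_N$ by $x_r$.
3. **Expansion.** If $f_r<f_1$, replace $x_N$ by $x(\beta)$ when $f(x(\beta))<f_r$, and by $x_r$ otherwise.
4. **Outside contraction.** If $f_n\le f_r<f_N$, replace $x_N$ by $x(\gamma)$, provided that $f(x(\gamma))\le f_r$.
5. **Inside contraction.** If $f_r\ge f_N$, replace $x_N$ by $x(-\gamma)$, provided that $f(x(-\gamma))<f_N$.
6. **Shrink.** If a contraction point is rejected, replace each $x_i$ by $x_1+\delta(x_i-x_1)$.

Any step that accepts $x_r$ is called a reflection. The standard parameters are $(\beta,\gamma,\delta)=(2,\frac12,\frac12)$. Gao and Han [4] proposed

$$\beta=1+\frac2n,\qquad \gamma=\frac34-\frac1{2n},\qquad \delta=1-\frac1n, \tag{1.2}$$

and found experimentally that this choice is much better in high dimensions. They did not study its convergence.

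We say that the method *collapses onto* $x$ if $D(\Delta_k)\to0$ and $x$ is a best vertex of $\Delta_k$ for all large $k$. McKinnon [9] gave strictly convex functions of two variables on which the standard method collapses onto a nonstationary point. The usual stopping tests are then satisfied. Moreover, in his examples the method returns its own starting point, so the common advice to confirm a solution by restarting from it [11] can confirm a wrong answer.

For $n=2$ and $\gamma=\frac12$, Lagarias, Poonen and Wright [7] proved that the method without expansions converges to the minimizer of every $C^2$ function with positive definite Hessian and bounded level sets. No expansion is tried while the best value is constant, so their theorem excludes collapse onto any other point of such a function. We know of no corresponding result for $n\ge3$. The theorems of Galántai [3] concern the existence of a limit rather than its optimality, and Han and Neumann [5] assume that one vertex is already the minimizer. Guarantees in general dimension have been obtained by altering the algorithm, through sufficient decrease tests or control of the shape of the simplex (see, for example, [1, 6, 12, 13]).

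In this paper we leave the algorithm unchanged and ask whether a dimension-dependent choice of $\gamma$ is enough. In Sect. 2 we define *admissible* values of $\gamma$ and prove that they exclude collapse onto a nonstationary point near which $f$ is $C^2$ with positive definite Hessian. In Sect. 3 we assume this regularity everywhere, together with bounded level sets, and derive an error bound and a convergence theorem for restarts whose runs terminate. In Sect. 4 we show that every $\gamma\ge1-1/n$ is admissible, and that any such lower bound must tend to 1 with $n$. Note that $1-1/n$ is the standard value when $n=2$.

## 2 A geometric descent property of the contraction steps

Let $\mu=\gamma^{2/N}$. We call $\gamma$ *admissible* in dimension $n$ if there are weights $\omega_2,\dots,\omega_N$ such that

$$\omega_2\ge\dots\ge\omega_N\ge\frac1N,\qquad \sum_{i=2}^N\omega_i=1,\qquad \omega_{i+1}\ge\mu\omega_i\quad(2\le i\le n), \tag{2.1}$$

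and

$$\kappa:=(1-\gamma^2)\,\frac{N^2\omega_2-1}{N^2-1}-(1-\mu)>0. \tag{2.2}$$

We fix one such set of weights for each admissible $\gamma$. Since $\omega_2\le1$, we have $\kappa<\mu<1$.

In this section $K$ is a compact convex set, $f$ is $C^2$ in a neighborhood of $K$, and $\nabla^2f\succeq2\sigma I$ on $K$ for some $\sigma>0$. We say that a simplex *works in* $K$ if its vertices and its reflection point belong to $K$.

**Theorem 2.1** *Let $f$ and $K$ be as above, let $\gamma$ be admissible, and put $B=4\mu/(N\kappa)$. There is a constant $A$, depending only on $f,K,n,\gamma$, with the following property. Suppose that $\Delta_0,\dots,\Delta_k$ are consecutive simplices of the method, that they all work in $K$, and that they have a common best vertex $x$ with $\nabla f(x)\ne0$. Then each of the $k$ steps is a reflection or a contraction, and the number of contractions is at most*

$$A+B\log\frac1{V(\Delta_0)\,\|\nabla f(x)\|}. \tag{2.3}$$

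The plan comes from [7], where the ratio of the area of a triangle to the cube of its width is shown to grow until no contraction is possible. Here the width is replaced by a potential that combines the second moments of the simplex with its ranked function values.

Let $\hat x$ be the centroid of all $N$ vertices, and define

$$C=C(\Delta)=\sum_{i=1}^N(x_i-\hat x)(x_i-\hat x)^T .$$

For every point $z$ and every positive semidefinite matrix $H$,

$$\sum_{i=1}^N(x_i-z)(x_i-z)^T=C+N(\hat x-z)(\hat x-z)^T, \tag{2.4}$$

$$(x_i-x_j)^TH(x_i-x_j)\le2\operatorname{tr}(HC). \tag{2.5}$$

In particular, $D(\Delta)^2\le2\operatorname{tr}C$. If $X$ has the columns $x_i-x_1$, $2\le i\le N$, then $C=X(I-\mathbf 1\mathbf 1^T/N)X^T$, so that

$$\det C=(n!)^2V(\Delta)^2/N. \tag{2.6}$$

The simplex with vertices $x_1,\dots,x_n,x(\tau)$ has centroid $x(\tau/N)$ and volume $|\tau|V(\Delta)$. By (2.4) with $z=\bar x$, its matrix $C$ is

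$$\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^T+\frac nN\,\tau^2dd^T . \tag{2.7}$$

The simplex $\Delta$ itself corresponds to $\tau=-1$. Thus reflections preserve $C$, and contractions decrease it in the semidefinite order.

We shall twice use the following reduction. Suppose that $f_n\le f_r<f_N$, and let $\Delta^r$ have the vertices $x_1,\dots,x_n,x_r$. These are already sorted, and the reflection point of $\Delta^r$ is $x_N$, which is worse than $x_r$. Hence *the outside contraction of $\Delta$ is the inside contraction of $\Delta^r$*. Also $C(\Delta^r)=C(\Delta)$, and $\Delta^r$ works in $K$ if $\Delta$ does.

The first lemma is a version, for general $\gamma$, of the descent property in [4, Theorem 2.1].

**Lemma 2.2** *Let $c_0=\sigma\min\{\gamma,(1-\gamma)/n\}$. If $\Delta$ works in $K$ and $f_r\ge f_n$, then the contraction point $z$ satisfies*

$$f(z)\le\min\{f_r,f_N\}-c_0\operatorname{tr}C .$$

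*In particular, $z$ is accepted and no shrink occurs.*

*Proof* By the reduction we may assume that $f_r\ge f_N$. Then $z=\sum t_ix_i$, where $t_N=\gamma$ and the other $t_i$ equal $(1-\gamma)/n$. Averaging the inequalities

$$f_i\ge f(z)+\nabla f(z)^T(x_i-z)+\sigma\|x_i-z\|^2$$

with the weights $t_i$ gives $f_N\ge f(z)+c_0\sum\|x_i-z\|^2$. Now apply (2.4). □

Fix $x\in K$, and let $g=\nabla f(x)$ and $H=\frac12\nabla^2f(x)$. For a simplex with $x_1=x$, define

$$F=\sum_{i=1}^Nf_i,\qquad T=\operatorname{tr}(HC),\qquad w_i=f_i-\frac{F-T}N,\qquad \Phi=\sum_{i=2}^N\omega_iw_i .$$

Here $F$ is the functional of Gao and Han. We can also write

$$\Phi=\frac TN+\sum_{i=2}^N\Big(\omega_i-\frac1N\Big)(f_i-f_1). \tag{2.8}$$

The two expressions for $\Phi$ show that

$$T/N\le\Phi\le w_N. \tag{2.9}$$

The weights decrease with $i$ while the values increase. By the rearrangement inequality, any other assignment of the weights to the $n$ vertices different from $x$ gives an upper bound for $\Phi$.

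**Lemma 2.3** *Let $\gamma$ be admissible. There is $\rho>0$, depending only on $f,K,n,\gamma$, such that the following holds. Let $\Delta$ work in $K$ with $x_1=x$, and suppose that $x$ is a best vertex of the next simplex $\Delta'$.*

(i) *If the step is a reflection, then $\Phi(\Delta')\le\Phi(\Delta)$.*

(ii) *If the step is a contraction and $\operatorname{tr}C(\Delta)\le\rho$, then*

$$\Phi(\Delta')\le(\mu-\kappa/2)\,\Phi(\Delta)\qquad\text{and}\qquad g^TC(\Delta)g\le9N^3\,T(\Delta)^2 .$$

*Proof* A reflection preserves $T$ and has $f_r<f_N$. Assigning the weight $\omega_N$ to $x_r$ in (2.8) proves (i). The same argument gives $\Phi(\Delta^r)\le\Phi(\Delta)$ when $f_n\le f_r<f_N$. It therefore suffices to prove (ii) for an inside contraction. Unprimed quantities below refer to $\Delta$.

Put $\varepsilon=\kappa/(14N)$ and

$$m(z)=f(x)+g^T(z-x)+(z-x)^TH(z-x).$$

The vertices, the reflection point and the contraction point lie within $2D(\Delta)$ of $x$, and $4D(\Delta)^2\le8\operatorname{tr}C\le8T/\sigma$. By Taylor's theorem and the uniform continuity of $\nabla^2f$ on $K$, we can choose $\rho$, independently of $x$ and $\Delta$, so that

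$$|f-m|\le\varepsilon T\quad\text{at all these points}. \tag{2.10}$$

Write $m(x(\tau))=m(\bar x)+b\tau+a\tau^2$, where $a=d^THd$. Since $f_r\ge f_N$ and $2b=m(x_r)-m(x_N)$, we have

$$b\ge-\varepsilon T. \tag{2.11}$$

Let $u_i=m(x_i)-m(\hat x)$. The identity $\sum m(x_i)=Nm(\hat x)+T$ and (2.10) give $|u_i-w_i|\le2\varepsilon T$. Let $u_i'$ and $w_i'$ be the corresponding quantities for $\Delta'$ before re-sorting, so that the index $N$ refers to the new vertex $x(-\gamma)$. In the same way, $|u_i'-w_i'|\le2\varepsilon T$.

The centroids of $\Delta$ and $\Delta'$ are $x(-1/N)$ and $x(-\gamma/N)$. Substitution gives

$$\begin{aligned}
u_N&=\frac{N^2-1}{N^2}\,a-\frac nN\,b,\\
u_N'&=\gamma^2u_N-\gamma(1-\gamma)\frac nN\,b,\\
u_i'&=u_i+\frac{1-\gamma^2}{N^2-1}\,u_N-\frac{(1-\gamma)(N-\gamma)}{N(N+1)}\,b\qquad(i\le n).
\end{aligned} \tag{2.12}$$

Each coefficient of $b$ lies in $[-1,0]$. Hence (2.11) yields

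$$w_N'\le\gamma^2w_N+5\varepsilon T,\qquad w_i'\le w_i+\frac{1-\gamma^2}{N^2-1}\,w_N+7\varepsilon T\quad(i\le n).$$

In $\Delta'$, assign the weight $\omega_2$ to the new vertex and the weight $\omega_{i+1}$ to $x_i$ for $2\le i\le n$. Then

$$\Phi(\Delta')\le\sum_{i=2}^n\omega_{i+1}w_i+\Big[\gamma^2\omega_2+(1-\omega_2)\frac{1-\gamma^2}{N^2-1}\Big]w_N+7\varepsilon T .$$

Since $\omega_{i+1}\ge\mu\omega_i$ and $w_i\le w_N$,

$$\sum_{i=2}^n\omega_{i+1}w_i=\mu\Phi-\mu\omega_Nw_N+\sum_{i=2}^n(\omega_{i+1}-\mu\omega_i)w_i\le\mu\Phi+(1-\omega_2-\mu)w_N .$$

The resulting coefficient of $w_N$ is

$$1-\mu-(1-\gamma^2)\Big(\omega_2-\frac{1-\omega_2}{N^2-1}\Big)=-\kappa .$$

Using (2.9), we obtain

$$\Phi(\Delta')\le\mu\Phi-\kappa w_N+7\varepsilon T\le(\mu-\kappa+7N\varepsilon)\Phi=(\mu-\kappa/2)\Phi .$$

For the second inequality, (2.7) gives $na/N\le T$. By (2.11) and (2.12),

$$w_N\le(1+1/N+3\varepsilon)T\le2T .$$

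Also $Nw_N=T+\sum_j(f_N-f_j)\ge f_N-f_1$, so $0\le f_i-f_1\le2NT$ for every $i$. Now (2.5) and (2.10) give

$$|g^T(x_i-x)|\le2NT+\varepsilon T+2T\le3NT .$$

Summing the squares and using (2.4) with $z=x$ completes the proof. □

*Proof of Theorem 2.1* The expansion branch would lower the best value, and shrinks are excluded by Lemma 2.2. So only reflections and contractions occur. Since $x$ is never discarded, we may number it $x_1$ in each simplex.

The functional $F$ never increases, and a contraction with $\operatorname{tr}C>\rho$ lowers it by at least $c_0\rho$. The number of such contractions is therefore at most

$$A_1=N(\max_Kf-\min_Kf)/(c_0\rho).$$

They precede all other contractions, because $\operatorname{tr}C$ never increases. Suppose that there are $j\ge1$ other contractions, and consider the ratio

$$R=\Phi^N/V^2 .$$

Below, $c_1$ and $c_2$ are positive constants depending only on $f,K,n,\gamma$.

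Just before the first of these $j$ contractions, $V\ge\gamma^{A_1}V(\Delta_0)$. Since $\Phi$ is bounded on simplices in $K$, we then have $R\le c_1V(\Delta_0)^{-2}$. By Lemma 2.3, reflections do not increase $R$. As $\mu^N=\gamma^2$, each of the $j$ contractions multiplies $R$ by at most

$$\frac{(\mu-\kappa/2)^N}{\gamma^2}=\Big(1-\frac\kappa{2\mu}\Big)^N\le e^{-2/B}.$$

Just before the last of them, Lemma 2.3(ii) bounds the least eigenvalue of $C$ by $9N^3T^2/\|g\|^2$. The other $n-1$ eigenvalues are at most $T/\sigma$. Thus

$$\|g\|^2\det C\le9N^3\sigma^{1-n}\,T^N ,$$

and (2.6) and (2.9) give $R\ge c_2\|g\|^2$. Combining these estimates,

$$c_2\|g\|^2\le c_1V(\Delta_0)^{-2}e^{-2(j-1)/B}.$$

This proves (2.3) with any $A\ge A_1+1+\frac B2\log(c_1/c_2)$. Since $V(\Delta_0)\|g\|$ is bounded above in terms of $f$ and $K$, enlarging $A$ also covers the case $j=0$. □

**Corollary 2.4** *Let $\gamma$ be admissible. Suppose that $f$ is $C^2$ near $x$ and that $\nabla^2f(x)$ is positive definite. If the method collapses onto $x$, then $\nabla f(x)=0$.*

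*Proof* Let $K$ be a small closed ball centered at $x$. All sufficiently late simplices work in $K$. If $\nabla f(x)\ne0$, Theorem 2.1 shows that all but finitely many steps are reflections. The volume is then eventually constant, contrary to $D(\Delta_k)\to0$. □

Nothing is assumed here about $f$ away from $x$. Both hypotheses at $x$ matter, already for $n=2$ and $\gamma=\frac12$. One of McKinnon's functions [9] is strongly convex with a Lipschitz gradient but is not $C^2$. Another is $C^2$ and strictly convex but has a singular Hessian at the limit vertex.

## 3 Why a restart can be trusted: an error bound

Following [7], let $\mathcal F$ be the class of $C^2$ functions on $\mathbb R^n$ with everywhere positive definite Hessian and bounded level sets. Each $f\in\mathcal F$ has a unique minimizer $x^*$.

Suppose that the initial simplex lies in $S=\{f\le\ell\}$, and let $K=\{2y-z:y,z\in S\}$. By Lemma 2.2 and induction, each step replaces the worst vertex by a strictly better point, and all simplices lie in $S$ and work in $K$. We write $f_1^{(k)}$ for the best value of $\Delta_k$.

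The next theorem says that a run which reaches a small simplex after little progress must have started near the minimum. Expansions and changes of the best vertex are now allowed.

**Theorem 3.1** *Let $\gamma$ be admissible. There is $p\ge1$, depending only on $n$ and $\gamma$, with the following property. For all $f\in\mathcal F$, $\ell\in\mathbb R$ and $v>0$ there is a constant $M$ such that every run with $\Delta_0\subset\{f\le\ell\}$ and $V(\Delta_0)\ge v$ satisfies*

$$f_1^{(0)}-f(x^*)\le M\max\big\{f_1^{(0)}-f_1^{(k)},\,D(\Delta_k)\big\}^{1/p}\qquad\text{for all }k\ge0. \tag{3.1}$$

*Proof* Fix $k$, and assume that $E=f_1^{(0)}-f(x^*)$ is positive. Call a quantity *large* if it is at least $cE^q$, where $q\ge0$ depends only on $n,\gamma$, and $c>0$ depends only on $f,\ell,v,n,\gamma$. Since $E\le\ell-f(x^*)$, the exponent $q$ may always be increased at the cost of changing $c$. It suffices to show that the maximum in (3.1) is large.

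This is clear if $f_1^{(0)}-f_1^{(k)}\ge E/2$. Otherwise convexity gives

$$\|\nabla f(x)\|\ge \frac{E}{2\operatorname{diam}S}$$

at every best vertex $x$ of $\Delta_0,\dots,\Delta_k$.

Call a step *improving* if it lowers the best value. Along a stretch of non-improving steps, a best vertex $x$ of the first simplex remains a best vertex. Indeed, it could be discarded only if all values were equal, and that step would be improving. If the stretch begins with volume $V$, Theorem 2.1 shows that the volume stays at least

$$\gamma^A\,V\,\big(V\|\nabla f(x)\|\big)^{B\log(1/\gamma)}$$

throughout the stretch. This is large whenever $V$ is large. An improving step multiplies the volume by at least $\gamma$. Applying these two facts at most $n$ times, we see that the volume is large up to and including the simplex produced by the $n$th improving step, or up to $\Delta_k$ if that comes first.

Only contractions decrease the volume. Therefore either $V(\Delta_k)$ is large, or some contraction after the $n$th improving step and before $\Delta_k$ acts on a simplex $\Delta$ of large volume. In the first case $D(\Delta_k)\ge V(\Delta_k)^{1/n}$ is large.

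In the second case, count the vertices with value at most $f_1^{(0)}$. The count is initially at least 1 and never decreases. Each improving step raises it by 1 unless it already equals $N$. So all vertices of $\Delta$ have value at most $f_1^{(0)}$, and Lemma 2.2 gives

$$f_1^{(0)}-f_1^{(k)}\ge c_0\operatorname{tr}C(\Delta)\ge\tfrac12c_0V(\Delta)^{2/n},$$

which is large. □

Consider now the simplest restart scheme. Choose $z_0\in\mathbb R^n$, constants $v,D_0>0$ and tolerances $t_j>0$. Run $j$ starts from any simplex that has $z_j$ as a vertex, volume at least $v$ and diameter at most $D_0$. It stops at a simplex of diameter at most $t_j$, whose best vertex is $z_{j+1}$. For example, all runs may start from translates of one simplex.

**Corollary 3.2** *Let $\gamma$ be admissible and $f\in\mathcal F$, and suppose that every run stops. If $t_j\to0$, then $z_j\to x^*$. If $t_j=t$ for all $j$, then $\lim_jf(z_j)-f(x^*)\le Mt^{1/p}$, with $M$ independent of $t$.*

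*Proof* The values $f(z_j)$ do not increase. Hence all initial simplices lie in one level set, determined by $z_0$ and $D_0$. The best initial value of run $j$ lies between $f(z_{j+1})$ and $f(z_j)$. By (3.1),

$$f(z_{j+1})-f(x^*)\le M\max\{f(z_j)-f(z_{j+1}),\,t_j\}^{1/p}.$$

The differences $f(z_j)-f(z_{j+1})$ tend to zero, and both assertions follow. □

On a sufficiently small, well-shaped simplex at a nonstationary point, descent is easy to find because $f$ is nearly linear. Corollary 3.2 requires no such smallness. It therefore applies to the large restart simplices favored in [4, Sect. 3].

A run can fail to stop only by ending in an infinite sequence of reflections, as the next proof shows. Gao and Han [4, Claim 2.4] exclude periodic sequences by a recurrence argument. For polynomials, which include strictly convex quadratics and the quartic test problem (4.3) of [4], recurrence can be used without periodicity.

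**Proposition 3.3** *If $f\in\mathcal F$ is a polynomial, then every unstopped run contains infinitely many contractions, and $\liminf_kD(\Delta_k)=0$. If in addition $\gamma$ is admissible, then every best vertex other than $x^*$ is eventually improved upon.*

*Proof* Suppose that there are finitely many contractions. The volume is bounded, so there are also finitely many expansions. After discarding an initial segment, all steps are reflections.

Give the vertices fixed labels, each new vertex inheriting the label of the one it replaces. Let $X_k$ be the $k$th labeled simplex and $i_k$ the label reflected at step $k$. The pairs $(X_k,(i_k,i_{k+1},\dots))$ form an orbit of the continuous map that reflects the first listed label and shifts the sequence. The closure of this orbit is compact and invariant, and the volume is constant on it.

Birkhoff's recurrence theorem [2, Theorem 1.1] states that a continuous self-map of a nonempty compact metric space has a point that is the limit of a subsequence of its own iterates. Let $(Y_0,(j_0,j_1,\dots))$ be such a point in the orbit closure, with successive simplices $Y_0,Y_1,\dots$.

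Let $\mathcal P$ be the space of polynomials of degree at most $\deg f$, with any inner product. For $\psi\in\mathcal P$, let $F_k(\psi)$ be the sum of $\psi$ over the vertices of $Y_k$. Let $W$ be the subspace on which $F_k(\psi)$ is independent of $k$. The sets

$$Z_l=\{\psi\in W^\perp:\ \|\psi\|=1,\ F_0(\psi)\ge F_1(\psi)\ge\dots\ge F_l(\psi)\}$$

are compact and nested. Their intersection is empty, because a nonincreasing sequence with a subsequence tending to its first term is constant. Hence $Z_l$ is empty for some $l\ge1$.

The word $j_0,\dots,j_{l-1}$ occurs in the actual run, say from step $k$. Let $\Lambda$ be the affine map taking $Y_0$ to $X_k$. Affine maps commute with reflection steps, so $\psi=f\circ\Lambda$ satisfies $F_0(\psi)>\dots>F_l(\psi)$. Its component in $W^\perp$ is nonzero and, once normalized, belongs to $Z_l$. This is a contradiction.

Thus there are infinitely many contractions. Since $F$ is nonincreasing and bounded below, Lemma 2.2 shows that $\operatorname{tr}C\to0$ along them. The last assertion follows from Theorem 2.1. □

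## 4 Choosing the contraction parameter

### 4.1 Admissible values

**Theorem 4.1** *For every $n\ge2$, each $\gamma\in[1-1/n,1)$ is admissible. The standard value $\gamma=\frac12$ is admissible for $n\le3$, and the value in (1.2) is admissible for $n\le5$.*

*Proof* Let $\gamma\ge1-1/n$. Put $G=1+\mu+\dots+\mu^{n-1}$ and $\omega_i=\mu^{i-2}/G$. In (2.1), only $\omega_N\ge1/N$ needs proof. Convexity of $t\mapsto\gamma^{-2t}$ gives $\mu^{-j}\le1+\frac jN(\gamma^{-2}-1)$ for $0\le j\le N$. Also $\gamma^{-2}-1\le(2n-1)/(n-1)^2$. Hence

$$\frac1{\omega_N}=\sum_{j=0}^{n-1}\mu^{-j}\le n+\frac{n(n-1)}{2N}\cdot\frac{2n-1}{(n-1)^2}=n+\frac{2n^2-n}{2n^2-2}\le N .$$

Using $1-\gamma^2=(1-\mu)(1+\mu G)$ and $(1-\mu)G=1-\mu^n$ in (2.2), we find

$$\kappa=\frac{\mu(1-\mu)\,(N^2\mu^{n-1}-G^2)}{(N^2-1)\,G}. \tag{4.1}$$

Since $N\mu^{n-1}=NG\omega_N\ge G$ and $G\le n$, we have $N^2\mu^{n-1}-G^2\ge G(N-G)\ge G$. Therefore

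$$\kappa\ge\frac{\mu(1-\mu)}{N^2-1}>0. \tag{4.2}$$

For $n=2$, both of the other values equal $1-1/n$. The four remaining cases are listed in Table 1. In each row, (2.1) is checked with the upper bound on $\mu$, and (2.2) with the lower bound. □

**Table 1** Weights for the standard and Gao–Han parameters. The weights are exact.

| $n$ | $\gamma$ | Interval containing $\mu$ | $\omega_2,\dots,\omega_N$ | Lower bound for $\kappa$ |
|---|---|---|---|---|
| 3 | 1/2 | (0.707, 0.708) | 0.435, 0.315, 0.25 | 0.005 |
| 3 | 7/12 | (0.763, 0.764) | 0.41, 0.33, 0.26 | 0.007 |
| 4 | 5/8 | (0.828, 0.829) | 0.314, 0.263, 0.223, 0.2 | 0.001 |
| 5 | 13/20 | (0.866, 0.867) | 0.254, 0.2205, 0.1915, 0.167, 0.167 | 0.0003 |

For $\gamma=1-1/n$, the inequalities (4.2) and $N(1-\mu)\ge1-\gamma^2$ give $B\le4(N^2-1)/(1-\gamma^2)\le6n^3$ in Theorem 2.1.

### 4.2 The lower bound must depend on the dimension

Let $r$ be the solution in $(0,1)$ of

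$$r^{n-1}+r^{n-3}+\dots+r^{1-n}=N, \tag{4.3}$$

and put $\gamma_n^*=r^N$. The solution exists and is unique, since the left side decreases from $\infty$ to $n$ on $(0,1]$. As in [5, 9], the next construction describes a repeated contraction by a linear recurrence. At $\gamma_n^*$ the roots of this recurrence have a special symmetry.

**Theorem 4.2** *Let $n\ge2$ and $\gamma=\gamma_n^*$. For every initial simplex and every vertex $x$ of it, there is a strictly convex quadratic $f$ with $\nabla f(x)\ne0$ for which every step is an outside contraction and the method collapses onto $x$. Moreover, $1-\gamma_n^*\sim\sqrt{6/n}$ as $n\to\infty$.*

*Proof* Consider the polynomial

$$P(z)=z^n-\frac{1+\gamma}n\,(z+z^2+\dots+z^{n-1})+\gamma ,$$

for which

$$n(z-1)P(z)=nz^N-(N+\gamma)z^n+(1+N\gamma)z-n\gamma .$$

Equation (4.3) says that $1-r^{2n}=Nr^{n-1}(1-r^2)$, that is, $(N+\gamma)r^{n-1}=1+N\gamma$. Hence

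$$(r\zeta-1)P(r\zeta)=\gamma\,Q(\zeta),\qquad Q(\zeta)=\zeta^N-\lambda\zeta^n+\lambda\zeta-1,\qquad \lambda=\frac{N+\gamma}{nr}>1 .$$

We have $Q(1/r)=0$ and $Q(\zeta)=-\zeta^NQ(1/\zeta)$, so $Q(r)=0$. On the unit circle,

$$Q(e^{i\theta})=2ie^{iN\theta/2}\Big[\sin\frac{N\theta}2-\lambda\sin\frac{(n-1)\theta}2\Big].$$

Since $\lambda>1$, the bracket alternates in sign at the points $\theta=(2j+1)\pi/(n-1)$, $0\le j\le n-1$. Thus the remaining $n-1$ roots of $Q$ are distinct and have modulus 1. They are closed under conjugation, so they are the eigenvalues of a real orthogonal matrix $U$ of order $n-1$.

Write the points of $\mathbb R^n$ as $(y,s)\in\mathbb R^{n-1}\times\mathbb R$, and let

$$L(y,s)=(rUy,\,r^2s).$$

The characteristic polynomial of $L$ is $P$, and its roots are distinct. So there is a real vector $v_0=(\xi,\eta)$ such that, with $v_k=L^kv_0$, the vectors $v_0,\dots,v_{n-1}$ are linearly independent. Necessarily $\xi\ne0$ and $\eta\ne0$. Let $\Delta_0$ have the vertices $0,v_0,\dots,v_{n-1}$, and put

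$$\bar x=\frac{v_1+\dots+v_{n-1}}n,\qquad d=\bar x-v_0,\qquad x_r=\bar x+d .$$

The identity $P(L)v_0=0$ reads $v_n=\bar x+\gamma d$. Therefore

$$(1+\gamma)d=v_n-v_0=\big((r^nU^n-I)\xi,\ (r^{2n}-1)\eta\big),$$

and both components of $d$ are nonzero.

Let $h_t(y,s)=\|y\|^2+ts$, so that $h_t\circ L=r^2h_t$. The difference $h_t(x_r)-h_t(v_0)$ is a nonconstant affine function of $t$, and so it vanishes at some $t_0$. The function $\tau\mapsto h_{t_0}(\bar x+\tau d)$ is strictly convex and takes equal values at $\tau=\pm1$. Hence

$$r^{2n}h_{t_0}(v_0)=h_{t_0}(v_n)<h_{t_0}(v_0),$$

which shows that $h_{t_0}(v_0)>0$. For some $t\ne0$ close to $t_0$, on the appropriate side, we therefore have

$$0<h_t(v_n)<\dots<h_t(v_1)<h_t(x_r)<h_t(v_0). \tag{4.4}$$

For $\epsilon>0$, define $f(y,s)=h_t(y,s)+\epsilon s^2$. This is a strictly convex quadratic with $\nabla f(0)=(0,t)\ne0$, and

$$r^{-2k}f\big(L^k(y,s)\big)=h_t(y,s)+\epsilon r^{2k}s^2 .$$

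If $\epsilon$ is small enough, then (4.4) holds with $f\circ L^k$ in place of $h_t$ for all $k\ge0$ simultaneously. Thus $L^k\Delta_0$ has best vertex $0$, worst vertex $v_k$ and second worst vertex $v_{k+1}$. The method accepts the outside contraction point $v_{k+n}$, and the next simplex is $L^{k+1}\Delta_0$. Since $L^k\to0$, the method collapses onto $0$. An affine change of variables transfers the example to any prescribed simplex and vertex.

Finally, write $r=e^{-u}$. Then (4.3) becomes

$$\sum_{j=0}^{n-1}\big[\cosh((n-1-2j)u)-1\big]=1 .$$

Since $\sum_j(n-1-2j)^2=n(n^2-1)/3$, we get $u^2n(n^2-1)\le6$. So $nu\to0$, and the same equation gives $u^2n^3\to6$. Hence $1-\gamma_n^*=1-e^{-Nu}\sim\sqrt{6/n}$. □

Let $\bar\gamma_n$ be the supremum of the $\gamma\in(0,1)$ for which the method can collapse onto a nonminimizer of some $f\in\mathcal F$ in dimension $n$. Corollary 2.4 and Theorems 4.1 and 4.2 give

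$$1-(1+o(1))\sqrt{6/n}\ =\ \gamma_n^*\ \le\ \bar\gamma_n\ \le\ 1-\frac1n . \tag{4.5}$$

In particular, no interval $(\gamma_0,1)$ is safe in all dimensions, even for quadratics.

## 5 Final remarks and future research

For $C^2$ objectives with positive definite Hessian, the choice $\gamma=1-1/n$ rules out collapse onto a nonstationary best vertex in every dimension, whatever $\beta$ and $\delta$ are. For polynomials in $\mathcal F$, it makes plain restarting with vanishing tolerances a convergent method.

We have not proved that a single run converges to the minimizer. Our results do not exclude convergence to a wrong point while the best vertex changes infinitely often. For nonpolynomial objectives, they also do not exclude an infinite sequence of reflections. The constants in Theorem 3.1 are too large to serve in a practical stopping rule. We have made no numerical experiments, so we do not claim that $1-1/n$ is more efficient than the value in (1.2).

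Two questions seem natural. The first is to close the gap in (4.5). For the geometric weights, (4.1) shows that $\kappa>0$ exactly when $\gamma>\gamma_n^*$, so condition (2.2) matches the example of Theorem 4.2. The stronger restriction on $\gamma$ comes from the condition $\omega_N\ge1/N$, which we used to control reflections and to keep $\Phi$ positive.

The second is whether collapse onto a nonminimizer of some $f\in\mathcal F$ can occur with the standard parameters for some $n\ge4$, or with (1.2) for some $n\ge6$. Theorem 4.2 comes close to both choices, since $\gamma_{14}^*\approx0.499$, and $\gamma_{70}^*\approx0.744$ while (1.2) gives about $0.743$. It covers neither.
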